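# One Identity Suffices: A Short Proof of the Core Theorem on Gateways in Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much proximity is lost when a few nodes of a graph become sinks? And why does this loss show diminishing returns? For random walk with restart, the Core Theorem of Tong, Papadimitriou, Faloutsos, Yu and Eliassi-Rad answers both questions, by two separate arguments.

We derive the whole theorem from one factorization, which follows from the rule for subtracting two inverses. It shows that (a) the matrix inverted in the theorem is invertible; (b) the loss has the stated closed form, provided that no target is made a sink; and (c) the loss is sub-modular. The proof uses no block inversion, no induction on matrix powers and no counting of walks. It covers every non-negative matrix $\mathbf A$ and every $0\le c<1$ for which $c\mathbf A$ has spectral radius below 1, and so every column-normalized weighted directed graph.

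**Keywords:** Gateway, Random Walk with Restart, Sub-modularity, Resolvent Identity.

## 1 Introduction

Why can good gateways be found quickly? Tong et al. [11] score a set of nodes by how far the proximity from a source to a target drops when those nodes become sinks. Their BASSET algorithms rest on two facts, which together form their Core Theorem:

1. The score can be computed from the proximities of the original graph.
2. The score is sub-modular, which justifies choosing the nodes greedily.

In [11], the first fact is proved by inverting two block matrices, and the second by an induction over the powers of four matrices. Later work on related scores has shorter arguments for each fact separately [1,4,10].

This paper observes that the two facts are readings of the same equation. We contribute:

- A factorization of the marginal loss of proximity into three non-negative matrices, each of which can only decrease as sinks are added;
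- A self-contained proof of the Core Theorem from this factorization, including the invertibility that its statement presupposes.

Section 2 fixes the definitions. Section 3 derives the factorization, and Section 4 deduces the theorem. Section 5 compares the proof with the alternatives, Section 6 credits earlier work, and Section 7 concludes.

**Table 1.** Symbols

| Symbol | Meaning |
|---|---|
| $\mathbf A$ | normalized adjacency matrix; column $i$ holds the out-links of node $i$ |
| $1-c$ | restart probability |
| $\mathbf I$, $\mathbf e_i$ | identity matrix of the appropriate size; $i$-th unit vector |
| $\mathcal I,\mathcal J,\mathcal K,\mathcal S,\mathcal T$ | sets of nodes |
| $\mathbf M(\mathcal I,\mathcal J)$ | submatrix with rows $\mathcal I$ and columns $\mathcal J$; a colon selects all |
| $\mathbf A_{\mathcal I}$ | $\mathbf A$ with the columns in $\mathcal I$ set to zero |
| $\mathbf Q_{\mathcal I}$ | $(1-c)(\mathbf I-c\mathbf A_{\mathcal I})^{-1}$; we write $\mathbf Q=\mathbf Q_\emptyset$ |

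## 2 Problem Definitions

Our notation is collected in Table 1. Matrix inequalities are element-wise. Throughout, $\mathbf A\ge \mathbf 0$ is an $n\times n$ matrix, $0\le c<1$, and $c\mathbf A$ has spectral radius below 1. The last condition says that $\sum_j(c\mathbf A)^j$ converges. It holds automatically for the column normalization used in [11], and also for row and symmetric normalization.

Since $\mathbf 0\le\mathbf A_{\mathcal I}\le\mathbf A$, every $\mathbf Q_{\mathcal I}$ exists and equals $(1-c)\sum_{j\ge0}(c\mathbf A_{\mathcal I})^j$. Hence

$$
\mathbf 0\le\mathbf A_{\mathcal J}\le\mathbf A_{\mathcal I}
\quad\text{and}\quad
\mathbf 0\le\mathbf Q_{\mathcal J}\le\mathbf Q_{\mathcal I}
\qquad\text{whenever }\mathcal I\subseteq\mathcal J. \tag{1}
$$

As in [11], when the nodes of $\mathcal I$ are sinks, the vector of proximities from a source $s$ is the solution of $\mathbf x=c\mathbf A_{\mathcal I}\mathbf x+(1-c)\mathbf e_s$. The proximity from $s$ to $t$ is therefore $\mathbf Q_{\mathcal I}(t,s)$. The 'Gateway-ness' scores of $\mathcal I$, for a pair of nodes and for a pair of groups, are

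$$
\mathrm g(s,t,\mathcal I)=\mathbf Q(t,s)-\mathbf Q_{\mathcal I}(t,s),
\qquad
\mathrm g(\mathcal S,\mathcal T,\mathcal I)=\sum_{s\in\mathcal S,\,t\in\mathcal T}\mathrm g(s,t,\mathcal I). \tag{2}
$$

A set function $f$ is *sub-modular* if

$$
f(\mathcal I\cup\mathcal K)-f(\mathcal I)\ \ge\ f(\mathcal J\cup\mathcal K)-f(\mathcal J) \tag{3}
$$

whenever $\mathcal I\subseteq\mathcal J$ and $\mathcal K$ is disjoint from $\mathcal J$. Like [11], we prove eq. (3) for every $\mathcal K$, disjoint or not.

## 3 Proposed Factorization

Suppose that the nodes of $\mathcal I$ are already sinks. The following lemma gives the further loss when the nodes of $\mathcal K$ become sinks too.

**Lemma 1. Marginal Loss.** *For all sets of nodes $\mathcal I$ and $\mathcal K$,*

$$
\mathbf Q_{\mathcal I}-\mathbf Q_{\mathcal I\cup\mathcal K}
=\frac{c}{1-c}\;\mathbf Q_{\mathcal I\cup\mathcal K}\;\mathbf A_{\mathcal I}(:,\mathcal K)\;\mathbf Q_{\mathcal I}(\mathcal K,:). \tag{4}
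$$

**Proof:** We have

$$
\mathbf Q_{\mathcal I}-\mathbf Q_{\mathcal I\cup\mathcal K}
=\mathbf Q_{\mathcal I\cup\mathcal K}\bigl(\mathbf Q_{\mathcal I\cup\mathcal K}^{-1}-\mathbf Q_{\mathcal I}^{-1}\bigr)\mathbf Q_{\mathcal I}
=\frac{c}{1-c}\,\mathbf Q_{\mathcal I\cup\mathcal K}\bigl(\mathbf A_{\mathcal I}-\mathbf A_{\mathcal I\cup\mathcal K}\bigr)\mathbf Q_{\mathcal I}.
$$

The matrix $\mathbf A_{\mathcal I}-\mathbf A_{\mathcal I\cup\mathcal K}$ agrees with $\mathbf A_{\mathcal I}$ on the columns in $\mathcal K$ and is zero elsewhere. □

## 4 Proposed Proof of the Core Theorem

We now state Theorem 1 of [11], with its original labels. That paper assumes that the sources, the targets and $\mathcal I$ are pairwise disjoint. We need only that $\mathcal I$ contains no target, and only for P1 and P3. If $\mathcal I=\emptyset$, the products in P1 and P3 are read as 0.

**Theorem 1. Core Theorem.** *Let $\mathbf A\ge\mathbf 0$ and $0\le c<1$, and let $c\mathbf A$ have spectral radius below 1. Then $\mathbf Q(\mathcal I,\mathcal I)$ is invertible for every non-empty $\mathcal I$, and the scores of eq. (2) satisfy:*

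*P1.* $\mathrm g(s,t,\mathcal I)=\mathbf Q(t,\mathcal I)\,\mathbf Q(\mathcal I,\mathcal I)^{-1}\,\mathbf Q(\mathcal I,s)$, *if $t\notin\mathcal I$;*

*P2.* $\mathcal I\mapsto\mathrm g(s,t,\mathcal I)$ *is sub-modular;*

*P3.* $\mathrm g(\mathcal S,\mathcal T,\mathcal I)=\sum_{s\in\mathcal S,\,t\in\mathcal T}\mathbf Q(t,\mathcal I)\,\mathbf Q(\mathcal I,\mathcal I)^{-1}\,\mathbf Q(\mathcal I,s)$, *if $\mathcal T\cap\mathcal I=\emptyset$;*

*P4.* $\mathcal I\mapsto\mathrm g(\mathcal S,\mathcal T,\mathcal I)$ *is sub-modular.*

**Proof of P1 and invertibility:** For the pair of sets $(\emptyset,\mathcal I)$, eq. (4) has the form

$$
\mathbf Q-\mathbf Q_{\mathcal I}=\mathbf Y\,\mathbf Q(\mathcal I,:) \tag{5}
$$

for some $n\times|\mathcal I|$ matrix $\mathbf Y$. For $i\in\mathcal I$ we have $\mathbf A_{\mathcal I}\mathbf e_i=\mathbf 0$, so $\mathbf Q_{\mathcal I}\mathbf e_i=(1-c)\mathbf e_i$. The $(\mathcal I,\mathcal I)$ entries of eq. (5) therefore say that

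$$
\bigl(\mathbf I-\mathbf Y(\mathcal I,:)\bigr)\,\mathbf Q(\mathcal I,\mathcal I)=(1-c)\,\mathbf I,
$$

so $\mathbf Q(\mathcal I,\mathcal I)$ is invertible. For $t\notin\mathcal I$, the $(t,\mathcal I)$ entries say that $\mathbf Q(t,\mathcal I)=\mathbf Y(t,:)\,\mathbf Q(\mathcal I,\mathcal I)$. The $(t,s)$ entry now gives

$$
\mathrm g(s,t,\mathcal I)=\mathbf Y(t,:)\,\mathbf Q(\mathcal I,s)=\mathbf Q(t,\mathcal I)\,\mathbf Q(\mathcal I,\mathcal I)^{-1}\,\mathbf Q(\mathcal I,s).\qquad\square
$$

**Proof of P3:** Sum P1 over $s\in\mathcal S$ and $t\in\mathcal T$. □

**Proof of P2:** The gain $\mathrm g(s,t,\mathcal I\cup\mathcal K)-\mathrm g(s,t,\mathcal I)$ is the $(t,s)$ entry of eq. (4). By eq. (1), the three matrices on the right of eq. (4) are non-negative, and none of their entries increases when $\mathcal I$ is replaced by a superset $\mathcal J$. So the gain does not increase either, which is eq. (3). □

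**Proof of P4:** Sum eq. (3) for $\mathrm g(s,t,\cdot)$ over $s\in\mathcal S$ and $t\in\mathcal T$. □

## 5 Evaluations

The proof is now complete. This section addresses two questions:

- *Simplicity:* which steps of the known arguments have been removed?
- *Generality:* where is each hypothesis used?

### 5.1 Simplicity

Besides the original proof, we consider the two shortest routes that we could assemble from the literature. The papers involved study related scores, so each route takes some adaptation. All three alternatives use the geometric series behind eq. (1), as we do. Table 2 lists what each needs in addition.

**Table 2.** Ingredients of the proofs

| Route | Closed form | Invertibility of $\mathbf Q(\mathcal I,\mathcal I)$ | Sub-modularity |
|---|---|---|---|
| Original [11] | block inverse lemma applied twice; seven block formulas | left implicit | induction on the powers of four matrices, then summation |
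| Blocks and walks [4,1] | reduce sinks to deleted nodes; verify a Schur complement formula | assumed in the verification | expand the score over walks; compare sets of walks |
| Walks only [10,1] | expand over walks; split each walk uniquely at its first passage; eliminate | automatic for formal series; a further step at a numerical $c$ | compare sets of walks |
| This paper | entries $(t,\mathcal I)$ and $(t,s)$ of one identity | entries $(\mathcal I,\mathcal I)$ of the same identity | factors of the same identity |

The closest competitor is the route through walks only. Once the expansion over walks is in place, its proof of P2 is about as short as ours. The saving is in the theorem as a whole. One line of algebra replaces the expansion, the bijection that splits walks, and the separate argument for diminishing returns. We never need to compute or interpret $\mathbf Y$.

### 5.2 Generality

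Lemma 1, P1 and P3 use only that $c\ne1$ and that the matrices $\mathbf I-c\mathbf A_{\mathcal I}$ involved are invertible. Under those conditions their proofs apply unchanged to signed weights, even when the sum over walks diverges. For P2 and P4 we use non-negativity, through eq. (1).

The condition $t\notin\mathcal I$ cannot be dropped from P1. Take the graph with the single edge $s\to t$, with $0<c<1$ and $\mathcal I=\{t\}$. The score is 0, because $t$ is already a sink, while the formula would give $\mathbf Q(t,s)=c(1-c)$.

## 6 Related Work

The scores and the theorem are due to Tong et al. [11]. Three lines of work bear on the proof.

**Node removal.** Formulas of the type P1 are instances of the classical Schur complement formula for the inverse of a principal submatrix. In network games, the one-node case appears in Ballester et al. [3], and the group case in Sun et al. [9]. Boley et al. [4, eqs. (11)–(13)] give a short block verification for Markov chains. Closest to our proof of P1 is that of Sun et al. [10, Theorem 1 and Proposition 1], for generating functions of walks in unweighted directed graphs. They also factor the loss and then eliminate the unknown factor, so that step is not new. We obtain the factorization without walks, and we also use it for invertibility and sub-modularity.

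**Sub-modularity.** Angriman et al. [1] prove that their walk-based group centrality is sub-modular by describing a marginal gain as the weight of the newly covered walks. Element-wise super-modularity of inverses is known for grounded Laplacians [7], for Stieltjes matrices [2], and for diagonal perturbations of Laplacians [8]. The proof in [7], for example, combines differentiation with block inversion. The comparison of products of non-negative monotone factors already occurs in the induction step of [11]. We make that comparison once, for the inverses, rather than once for each power.

**The resolvent identity.** The rule $\mathbf M^{-1}-\mathbf N^{-1}=\mathbf N^{-1}(\mathbf N-\mathbf M)\mathbf M^{-1}$ behind Lemma 1 is textbook material. Deriving update formulas for inverses from such rules is also standard; see Henderson and Searle [6]. In the language of Markov chains, eq. (4) is a last-exit decomposition [5]: it splits a walk at its last step out of $\mathcal K$. Its first-passage counterpart appears in [10, Theorem 1(ii)]. We claim no novelty for these identities. Our contribution is to notice that one of them, written for an arbitrary set of existing sinks, proves every part of the Core Theorem.

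## 7 Conclusion

We have proved the Core Theorem of [11] in full from a single factorization of the marginal loss. Its entries give (a) the invertibility of $\mathbf Q(\mathcal I,\mathcal I)$ and (b) the closed form for targets outside $\mathcal I$, and its factors give (c) sub-modularity. The only tools are the geometric series and matrix multiplication.
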